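\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{{\bf R}}
\newcommand{\ZZ}{{\bf Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\dt}[1]{\overset{....}{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.17cm}{0.17cm}$}

\begin{document}

\title{Decreasing Minimization Beyond Base-Polyhedra:\\
Root Systems, Jump Systems, and\\ the Convex Combination Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
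Frank and Murota proved that the minimum norm point of an integral
base-polyhedron is a convex combination of its integral square-sum
minimizers. We study which lattice polytopes have this property after
every lattice translation. For a polytope whose primitive edge vectors
generate the lattice, we prove that it holds exactly when these vectors
belong to a crystallographic root system. For integral polytopes in
$\RR^{n}$ with the standard norm, it holds exactly for bisubmodular
polytopes. Among finite subsets of $\ZZ^{n}$, the same property,
required of all intersections with integral boxes, characterizes jump
systems.

For every crystallographic root system, including the exceptional ones,
we extend the relation between discrete and continuous decreasing
minimization to polytopes with edges parallel to roots and vertices in
one coset of the root lattice in the weight lattice. The shortest points
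of this coset in the polytope minimize, among its points in the polytope,
every convex function invariant under the Weyl group. They lie close to
the minimum norm point, and their convex hull contains it. This holds
although the integral intersection property and the matroid structure
known for base-polyhedra can both fail.
\end{abstract}

{\bf Keywords}: Base-polyhedron, Decreasing minimization, Root system,
Jump system, Majorization, Proximity.

{\bf Mathematics Subject Classification}: 90C27, 52B20, 17B22

\tableofcontents

\section{Introduction}
\label{SCintro}

A finite set $X$ of vectors and a target vector $c$ give rise to two
problems. The discrete problem asks for the members of $X$ nearest to
$c$ in the Euclidean norm. The continuous problem asks for the nearest
point of the convex hull $\conv X$. We say that $X$ has the
{\bf convex combination property} at $c$ if the solution of the
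continuous problem is a convex combination of solutions of the discrete
one. Equivalently, there is a lottery on $X$ whose expectation is optimal
and each of whose outcomes is optimal. For example, $\{(0,0),(1,1)\}$ has
this property at every integral target. The set $\{(0,0,0),(1,1,1)\}$
does not have it at $c=(1,0,0)$: the continuous solution is
$(1/3,1/3,1/3)$, while the only discrete solution is $(0,0,0)$.

The property comes from the theory of decreasingly minimal (dec-min)
elements, that is, elements whose components, sorted in decreasing order,
form a lexicographically smallest sequence. By Fujishige
\cite{Fuj80,Fuj05}, the dec-min element $m_{\RR}$ of a base-polyhedron is
its minimum norm point. This point is majorized by every point of the
polyhedron; see Dutta and Ray \cite{DR89}. Frank and Murota \cite{FMa}
developed the discrete theory for M-convex sets, the sets of integral
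points of integral base-polyhedra, where the dec-min elements $m_{\ZZ}$
are again the square-sum minimizers. In \cite{FMrel} they connected the
two cases. They showed that the canonical partition and the essential
values of the discrete problem arise from $m_{\RR}$ by rounding
\cite[Theorem~3.9]{FMrel}, that
$\lfloor m_{\RR}\rfloor\le m_{\ZZ}\le\lceil m_{\RR}\rceil$
\cite[Theorem~4.1]{FMrel}, and that the convex combination property holds
\cite[Theorem~4.2]{FMrel}. The last result, which they trace to questions
of Kir\'aly, is false for the intersection of two base-polyhedra
\cite[Remark~4.1]{FMrel}.

Our objective is to identify the structure responsible for this close
relation. We prove that the convex combination property at all lattice
targets forces the primitive edge vectors of a lattice polytope to belong
to a crystallographic root system (Theorem~\ref{THconverse}). In the other
direction, every such root system yields a class of polyhedra with the
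convex combination property (Theorem~\ref{THcc}), with least majorized
lattice points, and with a proximity theorem (Theorem~\ref{THleast}).
Base-polyhedra form the class of type $A$. We also treat finite sets that
need not contain all integral points of their convex hull, and obtain a
characterization of the jump systems of Bouchet and Cunningham \cite{BC95}
(Theorem~\ref{THjump}).

Polytopes with edges parallel to roots are the generalized Coxeter
permutahedra, whose inequality description was given by Ardila, Castillo,
Eur and Postnikov \cite{ACEP20}. Their minimum norm points are closely
related to the special facets of Behrend's complementary polyhedra
\cite{Beh95}, and we claim no novelty for the purely continuous statement
in Theorem~\ref{THleast}(1). A converse of a continuous kind, describing
by their edge directions the polytopes on which symmetric convex
objectives have a common minimizer for every target, is due to Kruglyak
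and Setterqvist \cite{KS16}.

The closest discrete result for general root systems concerns affine
subspaces. Motivated by Mazur's inequality, Kottwitz and Rapoport
\cite{KR03} conjectured, in effect, that a lattice affine subspace spanned
by roots which meets the convex hull of a Weyl group orbit meets it in a
lattice point. Lucarelli \cite{Luc04} proved this for the classical types
and Gashi \cite{Gas10} in general. Theorem~\ref{THleast} extends the
statement from subspaces to polyhedra. We include a short proof of the
subspace case, since our proximity result needs a refinement of it. The
main new results are the convex combination theorem and the two
characterizations. Only the convex combination theorem is proved through
the classification of root systems.

Section~\ref{SCmain} states the results, with examples of what does not
carry over from base-polyhedra. Section~\ref{SCflat} deals with shortest
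lattice points of affine subspaces. Section~\ref{SCprox} gives a
continuous relaxation algorithm and the proximity theorem. The convex
combination theorem is proved in Section~\ref{SCcc}, and the
characterizations in Section~\ref{SCchar}.

\paragraph{Notation}
We work in a Euclidean space $E$ with inner product $\ip{\cdot}{\cdot}$
and norm $\|\cdot\|$. ``Shortest'' and ``nearest'' refer to this norm
unless another is named. For $\alpha\ne0$ put
$\alpha^{\vee}:=2\alpha/\|\alpha\|^{2}$. In $\RR^{n}$ the unit vectors are
$\chi_{1},\dots,\chi_{n}$, their sum is $\one$, and
$\widetilde x(K):=\sum_{i\in K}x_{i}$ for $K\subseteq S:=\{1,\dots,n\}$.
An integral box is a set $\{x:\ell\le x\le u\}$ with $\ell,u\in\ZZ^{n}$.
Faces are non-empty, and a polyhedron is a face of itself.

\section{Main results}
\label{SCmain}

\subsection{Underlying set}

A {\bf root system} is a finite set $\Phi\subseteq E-\{0\}$ such that,
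for all $\alpha,\beta\in\Phi$, the reflection
$s_{\alpha}(x):=x-\ip{x}{\alpha^{\vee}}\alpha$ preserves $\Phi$, the number
$\ip{\beta}{\alpha^{\vee}}$ is an integer, and
$\Phi\cap\RR\alpha=\{\pm\alpha\}$. Thus our root systems are reduced and
crystallographic. They need not span $E$. The reflections generate the
Weyl group $W$, and the roots generate the root lattice $Q$. A
{\bf weight} is a vector $c$ with $\ip{c}{\alpha^{\vee}}\in\ZZ$ for all
roots $\alpha$.

Fix a coset $\Lambda=c+Q$, where $c$ is a weight. It is invariant under
$W$, and we call its members lattice points. A {\bf root subspace} is a
linear subspace spanned by a (possibly empty) set of roots. A {\bf flat}
is a set $z+U$ with $z\in\Lambda$ and $U$ a root subspace. A non-empty
polyhedron $P$ is a {\bf $\Phi$-polyhedron} (for $\Lambda$) if the affine
hull of each of its faces is a flat. For a polytope this says that the
vertices lie in $\Lambda$ and the edges are parallel to roots. Following
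\cite{FMrel}, we write $\dt{P}:=P\cap\Lambda$ and denote the minimum norm
point of $P$ by $m_{\RR}$.

Integral base-polyhedra are $\Phi$-polyhedra for
$A_{n-1}=\{\chi_{i}-\chi_{j}:i\ne j\}$ and
$\Lambda=\{x\in\ZZ^{n}:\widetilde x(S)=k\}$, and every bounded
$\Phi$-polyhedron for these data is an integral base-polyhedron. For
$B_{n}=\{\pm\chi_{i}\}\cup\{\pm\chi_{i}\pm\chi_{j}:i\ne j\}$ and
$\Lambda=\ZZ^{n}$, the bounded $\Phi$-polyhedra are the integral
bisubmodular polytopes \cite{ACEP20,Fuj05}.

\subsection{Least elements and proximity}

We write $x\preceq y$ if $x\in\conv(Wy)$. This relation is transitive, and
it implies $\varphi(x)\le\varphi(y)$ for every $W$-invariant convex
function $\varphi$. In type $A$ it is ordinary majorization, so that a
least element is dec-min. In type $B$ it is weak majorization of the
absolute values.

\begin{theorem} \label{THleast}
Let $P$ be a $\Phi$-polyhedron for $\Lambda$.

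\noindent{\rm (1)} $m_{\RR}\preceq x$ for every $x\in P$.

\noindent{\rm (2)} For $m_{\ZZ}\in\dt{P}$ the following conditions are
equivalent.

{\rm (A)} $m_{\ZZ}$ is a shortest element of $\dt{P}$.

{\rm (B)} $m_{\ZZ}\preceq y$ for every $y\in\dt{P}$.

{\rm (C)} $m_{\ZZ}\preceq y$ for every $y\in\Lambda$ with $m_{\RR}\preceq y$.

\noindent{\rm (3)} Every such $m_{\ZZ}$ satisfies
$|\ip{m_{\ZZ}-m_{\RR}}{\alpha^{\vee}}|<2$ for all $\alpha\in\Phi$.
\end{theorem}

By (C), the discrete optima lie in a single $W$-orbit, which is determined
by $m_{\RR}$ and $\Lambda$ alone. By (1) and (C), if $P$ meets $\conv(Wy)$
for some $y\in\Lambda$, then the intersection contains a lattice point.
For $\Phi=B_{n}$, $\Lambda=\ZZ^{n}$ and $\alpha=\chi_{i}$, part (3) gives
$\lfloor m_{\RR}\rfloor\le m_{\ZZ}\le\lceil m_{\RR}\rceil$, which includes
the proximity theorem of \cite{FMrel}.

\subsection{Convex combination}

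\begin{theorem} \label{THcc}
For every root system $\Phi$ and every $\Phi$-polyhedron $P$, the minimum
norm point of $P$ is a convex combination of shortest elements of $\dt{P}$.
\end{theorem}

For the converse we start without a root system. Let $L$ be a lattice of
full rank in $E$, and let $\Gamma$ be an additive group with
$L\subseteq\Gamma\subseteq E$, whose members serve as targets. The basic
case is $\Gamma=L$. A non-zero vector of $L$ is {\bf primitive} if it
generates the intersection of $L$ with its line. Define
\[
\Phi(L,\Gamma):=\{\alpha\in L:\ \alpha\mbox{ is primitive},\
\ip{c}{\alpha^{\vee}}\in\ZZ\mbox{ for all }c\in\Gamma\}.
\]

\begin{theorem} \label{THconverse}
The set $\Phi(L,\Gamma)$ is a root system. For a polytope $P$ with
vertices in $L$, consider the following conditions.

{\rm (A)} $P\cap L$ has the convex combination property at every $c\in\Gamma$.

{\rm (B)} Every edge of $P$ is parallel to a member of $\Phi(L,\Gamma)$.

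\noindent
Then {\rm (A)} implies {\rm (B)}. The two are equivalent if $L$ is
generated by $\Phi(L,\Gamma)$, and also if $L$ is generated by the
primitive vectors parallel to the edges of $P$.
\end{theorem}

\begin{corollary} \label{COstandard}
Let $P$ be an integral polytope in $\RR^{n}$, with the standard norm. Then
$P\cap\ZZ^{n}$ has the convex combination property at every integral target
if and only if $P$ is a bisubmodular polytope. If $\widetilde x(S)$ is
constant on $P$, this holds if and only if $P$ is a base-polyhedron.
\end{corollary}

In particular, a bounded intersection of two integral base-polyhedra has
the property at all integral targets only if it is itself a base-polyhedron.

\subsection{Jump systems}

For $x,y\in\ZZ^{n}$, a {\bf step from $x$ toward $y$} is a vector
$s=\pm\chi_{i}$ with $\|x+s-y\|_{1}<\|x-y\|_{1}$. A non-empty set
$X\subseteq\ZZ^{n}$ is a {\bf jump system} \cite{BC95} if it satisfies the
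two-step axiom: for $x,y\in X$ and every step $s$ from $x$ toward $y$,
either $x+s\in X$, or $x+s+t\in X$ for some step $t$ from $x+s$ toward $y$.
A jump system may omit integral points of its convex hull.

\begin{theorem} \label{THjump}
For a non-empty finite set $X\subseteq\ZZ^{n}$ and the standard norm, the
following conditions are equivalent.

{\rm (A)} $X$ is a jump system.

{\rm (B)} Every non-empty intersection of $X$ with an integral box has the
convex combination property at every integral target.
\end{theorem}

\begin{example} \rm
The degree vectors of the spanning subgraphs of a graph form a jump system
\cite{BC95}. Its convex hull consists of the degree vectors of the edge
weightings with values in $[0,1]$. Prescribe an integral target degree at
each node. By Theorem~\ref{THjump}, the fractional degree vector with least
squared error is the expected degree vector of a random subgraph, every
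realization of which has least squared error among all subgraphs. The
graph need not be bipartite.
\finbox
\end{example}

\subsection{Differences from base-polyhedra}

Three familiar features of base-polyhedra are lost in other types: the
integrality of intersections, the exactness of the piecewise-linear
relaxation \cite[Proposition~4.3]{FMrel}, and the matroid structure of the
set of optima \cite[Theorem~2.5]{FMrel}.

\begin{example} \rm \label{EXd4}
Let $\Phi=D_{4}=\{\pm\chi_{i}\pm\chi_{j}:i\ne j\}$ and let $\Lambda=Q$, the
set of integral vectors with even sum. The polytope
\[
P=\{x\in\RR^{4}:\ x_{1}+x_{2}=1,\ x_{1},x_{2}\ge0,\ |x_{3}|+|x_{4}|\le1\}
\]
is a $\Phi$-polyhedron. The set $\dt{P}$ consists of its eight vertices,
each with square-sum 2. Their average is $m_{\RR}=(1/2,1/2,0,0)$. The
segment from $0$ to $(1,1,0,0)$ is also a $\Phi$-polyhedron, and it meets
$P$ only in the non-lattice point $m_{\RR}$. This segment also shows that
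the largest convex function agreeing with $\|x\|^{2}$ on $\Lambda$ has value
at most 1 at $m_{\RR}$, which is below the discrete minimum.
\finbox
\end{example}

\begin{example} \rm
Realize $E_{7}$ in $\{x\in\RR^{8}:\widetilde x(S)=0\}$, with roots
$\chi_{i}-\chi_{j}$ and the vectors having four components $1/2$ and four
components $-1/2$. The shortest vectors of the non-trivial coset $\Lambda$
are $\pm\mu_{ij}$, where $\mu_{ij}=\chi_{i}+\chi_{j}-\one/4$ and $i\neq j$.
The inequalities $x_{1},x_{2}\ge-5/4$ and $x_{3},\dots,x_{8}\ge-1/4$ define
a simplex $P$, which is a $\Phi$-polyhedron. The shortest elements of
$\dt{P}$ are all the $\mu_{ij}$ together with $-\mu_{12}$. Those maximizing
$x_{3}-x_{2}$ are the seven affinely independent points
$-\mu_{12},\mu_{13},\mu_{34},\dots,\mu_{38}$. Hence the convex hull of the
optima has an edge in direction $\mu_{12}+\mu_{13}$, which is not parallel
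to a root. It is therefore not even a Coxeter matroid polytope \cite{BGW03}.
\finbox
\end{example}

\section{Shortest lattice points of a flat}
\label{SCflat}

\subsection{Review of root systems}

We collect standard facts; see \cite{Bou02,Hal15}. A vector orthogonal to no
root determines a positive system $\Phi_{+}$, consisting of the roots
having positive inner product with it. The simple roots of $\Phi_{+}$ form
a basis of $Q$, generate $\cone\Phi_{+}$, and have pairwise non-positive
inner products. The reflection in a simple root $\alpha$ permutes
$\Phi_{+}-\{\alpha\}$. A vector $x$ is {\bf dominant} if
$\ip{x}{\alpha}\ge0$ for all $\alpha\in\Phi_{+}$. Each orbit $Wy$ has a
unique dominant member $y^{*}$, and $y^{*}-y\in\cone\Phi_{+}$. Moreover,
\begin{equation} \label{dominance}
x\preceq y\iff y^{*}-x\in\cone\Phi_{+}\qquad(x\mbox{ dominant}).
\end{equation}
In particular, $x\preceq y$ if $x$ is dominant and $y-x\in\cone\Phi_{+}$.
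A dominant vector in the span of $\Phi$ belongs to $\cone\Phi_{+}$.

A vector $d$ in the span of $\Phi$ can be written as $d=d_{+}-d_{-}$, where
$d_{+}$ and $d_{-}$ are non-negative combinations of disjoint sets of simple
roots. Then $\ip{d_{+}}{d_{-}}\le0$.

For a root subspace $U$, the set $\Phi_{U}:=\Phi\cap U$ is a root system,
called a parabolic subsystem. Its root lattice is $Q\cap U$. Averaging over
its Weyl group $W_{U}$ is the orthogonal projection onto $U^{\perp}$. If
$\Phi_{U}$ is the set of roots orthogonal to some dominant vector, then $U$
is spanned by simple roots, and $W_{U}$ permutes $\Phi_{+}-U$.

\subsection{Faces of a $\Phi$-polyhedron}

\begin{proposition} \label{PRadapted}
Let $P$ be a $\Phi$-polyhedron, let $F$ be the smallest face containing
$m_{\RR}$, and write $\aff F=m_{\RR}+U$. Then $m_{\RR}\in U^{\perp}$, and
there is a positive system for which $m_{\RR}$ is dominant, $U$ is spanned
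by simple roots, and
\[
P\subseteq m_{\RR}+U+\cone\Phi_{+}.
\]
\end{proposition}
\begin{proof}
Let $C$ be the cone of feasible directions of $P$ at $m_{\RR}$. Its
lineality space is $U$. Modulo $U$, its extreme rays correspond to the faces
$G\supset F$ with $\dim G=\dim F+1$. Since $\aff G$ is a flat, each of these
rays is generated by a root. Thus $C$ is generated by $U$ and roots.

By the minimality of $m_{\RR}$, the function $\ip{m_{\RR}}{\cdot}$ is
non-negative on $C$, and hence zero on $U$. Choose $g\in U^{\perp}$ such
that $\ip{g}{\cdot}$ is positive at every point of $C$ outside $U$ and
non-zero at every root outside $U$. For small $\varepsilon>0$, the roots
orthogonal to $m_{\RR}+\varepsilon g$ are exactly those of $\Phi_{U}$. Any
positive system making this vector dominant has the required properties.
\end{proof}

\begin{proposition} \label{PRproduct}
Let $P$ be a full-dimensional $\Phi$-polyhedron. Suppose that
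$E=E_{1}\oplus E_{2}$ is an orthogonal decomposition with
$\Phi\subseteq E_{1}\cup E_{2}$. Then $\Lambda=\Lambda_{1}\times\Lambda_{2}$
and $P=P_{1}\times P_{2}$, where $P_{i}$ is a $(\Phi\cap E_{i})$-polyhedron
for $\Lambda_{i}$.
\end{proposition}
\begin{proof}
The root lattice is a product, and so is its coset. A hyperplane spanned by
roots contains $E_{1}$ or $E_{2}$. Hence each facet inequality of $P$
involves only one of the two summands, and $P$ is a product. If $G$ is a
face of $P_{1}$, then $G\times P_{2}$ is a face of $P$, so $\aff G$ is a flat
for $\Lambda_{1}$. The same holds for $P_{2}$.
\end{proof}

\subsection{Rounding on a flat}

The next statement is the polar form of the projection-dilation lemma of
Hopkins and Postnikov \cite{HP19}, whose proof involves a case check. The
following proof avoids the classification.

\begin{proposition} \label{PRdilation}
Let $U$ be a root subspace, and let $x\in U$ satisfy
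$|\ip{x}{\beta^{\vee}}|\le1$ for all $\beta\in\Phi_{U}$. Then
$|\ip{x}{\alpha^{\vee}}|<2$ for all $\alpha\in\Phi$.
\end{proposition}
\begin{proof}
The set $\Psi:=\{\alpha^{\vee}:\alpha\in\Phi\}$ is a root system. It suffices
to show $\ip{x}{\gamma}<2$ for $\gamma\in\Psi$ outside $U$. Let $v$ be the
orthogonal projection of $\gamma$ onto $U$. Choose simple roots $\Delta$ of
$\Psi\cap U$ for which $v$ is dominant. In this proof, $y^{*}$ and $d_{\pm}$
refer to $\Psi\cap U$ and $\Delta$. Write $v=\sum_{\beta\in\Delta}c_{\beta}\beta$
with $c_{\beta}\ge0$, and put $J:=\{\beta\in\Delta:\ip{\gamma}{\beta}>0\}$.
Integrality gives $\ip{\gamma}{\beta}\ge\|\gamma\|^{2}/2$ for $\beta\in J$.
Therefore
\[
\|\gamma\|^{2}>\|v\|^{2}=\ip{\gamma}{v}\ge
\frac{\|\gamma\|^{2}}{2}\sum_{\beta\in J}c_{\beta},
\]
and so $\sum_{\beta\in J}c_{\beta}<2$.

Put $d:=v-\sum_{\beta\in J}c_{\beta}\beta^{*}$. Since
$\beta^{*}-\beta\in\cone\Delta$, the vector $d_{+}$ involves no member of
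$J$, and thus $\ip{v}{d_{+}}=0$. Each $\beta^{*}$ is dominant, so
$0\ge\ip{d}{d_{+}}\ge\|d_{+}\|^{2}$. Hence $-d\in\cone\Delta$. As $x^{*}$
satisfies the same hypothesis as $x$, we obtain
\[
\ip{x}{\gamma}=\ip{x}{v}\le\ip{x^{*}}{v}\le
\sum_{\beta\in J}c_{\beta}\ip{x^{*}}{\beta^{*}}\le
\sum_{\beta\in J}c_{\beta}<2. \qedhere
\]
\end{proof}

Let $A=m+U$ be a flat with $m\in U^{\perp}$, so that $m$ is its minimum norm
point. Let $z$ be a shortest element of $A\cap\Lambda$. For $\beta\in\Phi_{U}$,
the inequalities $\|z\pm\beta\|\ge\|z\|$ say that $|\ip{z}{\beta^{\vee}}|\le1$.
Proposition~\ref{PRdilation} therefore gives
\begin{equation} \label{flatprox}
|\ip{z-m}{\alpha^{\vee}}|<2\qquad(\alpha\in\Phi).
\end{equation}
In the next proof, the idea of raising $z$ by simple reflections is taken
from Gashi \cite{Gas10}.

\begin{proposition} \label{PRround}
Let $A=m+U$ and $z$ be as above. Take a positive system for which $m$ is
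dominant and $U$ is spanned by simple roots. If $y\in\Lambda$ and
$y-m\in U+\cone\Phi_{+}$, then $z\preceq y$. If also $\|y\|=\|z\|$, then
$y-m\preceq z-m$.
\end{proposition}
\begin{proof}
The group $W_{U}$ fixes $m$ and preserves $U+\cone\Phi_{+}$. We may thus
assume that $\ip{y}{\beta}\ge0$ for all $\beta\in\Phi_{+}\cap U$. Write
$y-z=d_{+}-d_{-}$. Since $y-z$ belongs to both $Q$ and $U+\cone\Phi_{+}$, we
have $d_{-}\in Q\cap U$. Now
\[
\ip{z}{d_{-}}=\ip{y}{d_{-}}-\ip{d_{+}}{d_{-}}+\|d_{-}\|^{2}\ge\|d_{-}\|^{2},
\]
so $\|z-d_{-}\|^{2}\le\|z\|^{2}-\|d_{-}\|^{2}$. The choice of $z$ forces
$d_{-}=0$.

Starting from $x=z$, we maintain the following properties.
\begin{enumerate}
\item[(i)] $x\in Wz$, and $y-x$ is a non-negative integral combination of
simple roots.
\item[(ii)] $\ip{x}{\beta^{\vee}}\ge-1$ for all $\beta\in\Phi_{+}$.
\item[(iii)] $x-m\preceq z-m$.
\end{enumerate}
Initially, (ii) follows from \eqref{flatprox}, the dominance of $m$, and
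integrality. Suppose that a simple root $\alpha$ occurs in $y-x$ with a
positive coefficient and that $\ip{x}{\alpha^{\vee}}<0$. By (ii) this value
is $-1$. Replace $x$ by $s_{\alpha}x=x+\alpha$. This preserves (i). It
preserves (ii) because $s_{\alpha}$ permutes the other positive roots and the
new value at $\alpha^{\vee}$ is $1$. Finally, $\ip{x-m}{\alpha^{\vee}}\le-1$,
so $x-m+\alpha$ lies on the segment from $x-m$ to $s_{\alpha}(x-m)$. Thus
(iii) is preserved.

The process stops, since each replacement lowers a coefficient of $y-x$. At
the end, $x$ is dominant for the subsystem generated by the simple roots
occurring in $y-x$. By \eqref{dominance} for this subsystem, $x\preceq y$,
and hence $z\preceq y$. Furthermore $\ip{x}{y-x}\ge0$, so
$\|y\|^{2}\ge\|z\|^{2}+\|y-x\|^{2}$. If $\|y\|=\|z\|$, then $y=x$, and (iii)
applies.
\end{proof}

The theorem conjectured by Kottwitz and Rapoport follows in this form.

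\begin{proposition}[Gashi \cite{Gas10}] \label{PRkr}
Let $z$ be a shortest lattice point of a flat $A$, and let $y\in\Lambda$. If
$x\preceq y$ for some $x\in A$, then $z\preceq y$.
\end{proposition}
\begin{proof}
Write $A=m+U$ with $m\in U^{\perp}$. Since $m$ is the average of $x$ over
$W_{U}$, we have $m\preceq y$. Take the positive system given by
Proposition~\ref{PRadapted} for the $\Phi$-polyhedron $A$. By
\eqref{dominance}, $y^{*}-m\in\cone\Phi_{+}$. Apply
Proposition~\ref{PRround} to $y^{*}$.
\end{proof}

\section{Continuous relaxation algorithm and proximity}
\label{SCprox}

\subsection{Continuous relaxation algorithm}

Let $F_{0}$ be the smallest face of the $\Phi$-polyhedron $P$ containing
$m_{\RR}$, and let $z_{0}$ be a shortest lattice point of $\aff F_{0}$. The
point $z_{0}$ may lie outside $P$. The following procedure finds a substitute
inside $P$.

\medskip
\noindent{\bf Rounding algorithm}\\
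1: Set $x:=m_{\RR}$.\\
2: Let $F$ be the smallest face of $P$ containing $x$, and find a shortest
lattice point $z$ of $\aff F$.\\
3: If $z\in P$, output $z$ and stop.\\
4: Replace $x$ by the last point of $P$ on the segment from $x$ to $z$, and
go to Step~2.
\medskip

\begin{proposition} \label{PRalg}
The algorithm stops after at most $\dim F_{0}$ executions of Step~4. Its
output $z\in\dt{P}$ satisfies $z\preceq z_{0}$.
\end{proposition}
\begin{proof}
Step~4 moves $x$ to the relative boundary of $F$, so $\dim F$ decreases. When
$\dim F=0$, we have $z=x\in P$.

We show that $x\preceq z_{0}$ throughout. Initially, $m_{\RR}$ is an average
of points of $Wz_{0}$. If $x\preceq z_{0}$ in Step~2, then $z\preceq z_{0}$
by Proposition~\ref{PRkr}. The whole segment from $x$ to $z$ then lies in
$\conv(Wz_{0})$.
\end{proof}

\subsection{Proof of Theorem~\ref{THleast}}

Take $U$ and $\Phi_{+}$ from Proposition~\ref{PRadapted}.

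(1) Let $x\in P$ and let $\bar x$ be its average over $W_{U}$. The vector
$x-m_{\RR}$ is the sum of a member of $U$ and a non-negative combination of
positive roots outside $U$. Since $W_{U}$ permutes these roots,
$\bar x-m_{\RR}\in\cone\Phi_{+}$. Hence $m_{\RR}\preceq\bar x\preceq x$.

(2) By part (1), (C) implies (B). By the convexity of the norm, (B) implies
(A). Propositions~\ref{PRkr} and \ref{PRalg} show that the output $z$ of the
algorithm satisfies
\begin{equation} \label{chain}
z\preceq z_{0}\preceq y\qquad(y\in\Lambda,\ m_{\RR}\preceq y).
\end{equation}
Let $m_{\ZZ}$ satisfy (A). Then $z\preceq z_{0}\preceq m_{\ZZ}$ by part (1),
while $\|m_{\ZZ}\|\le\|z\|$. Thus
\begin{equation} \label{value}
\|m_{\ZZ}\|=\|z_{0}\|=\|z\|.
\end{equation}
The only points of $\conv(Wm_{\ZZ})$ with this norm are those of $Wm_{\ZZ}$.
Hence $m_{\ZZ}\in Wz_{0}$, and (C) follows from \eqref{chain}. In particular,
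the algorithm outputs a shortest element of $\dt{P}$.

(3) By \eqref{value}, Proposition~\ref{PRround} applies with $y=m_{\ZZ}$ and
gives $m_{\ZZ}-m_{\RR}\preceq z_{0}-m_{\RR}$. The function
$\max_{\alpha\in\Phi}|\ip{\cdot}{\alpha^{\vee}}|$ is convex and $W$-invariant,
so the claim follows from \eqref{flatprox}.
\qed

\section{The convex combination theorem}
\label{SCcc}

\subsection{Reduction to an interior point}

Theorem~\ref{THcc} rests on the following special case.

\begin{proposition} \label{PRhole}
Suppose that $\Phi$ spans $E$, and let $\Omega$ be the set of shortest vectors
of $\Lambda$. If a $\Phi$-polyhedron $P$ contains $0$ in its interior, then
$0\in\conv(P\cap\Omega)$.
\end{proposition}

To see how it is used, let $F$ be a face of any $\Phi$-polyhedron, with
$\aff F=m+U$, where $m\in U^{\perp}$ lies in the relative interior of $F$. The
set $(\Lambda\cap\aff F)-m$ is a coset of $Q\cap U$ consisting of weights of
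$\Phi_{U}$. The translate $F-m$ is a $\Phi_{U}$-polyhedron for this coset.
Also, $\|x\|^{2}=\|m\|^{2}+\|x-m\|^{2}$ on $\aff F$. Hence
Proposition~\ref{PRhole} in dimension $\dim F$ gives
\begin{equation} \label{facecc}
m\in\conv\{z\in F:\ z\mbox{ is a shortest lattice point of }\aff F\}.
\end{equation}
For $F=F_{0}$, these points are shortest in $\dt{P}$ by \eqref{value}. Thus
Proposition~\ref{PRhole} implies Theorem~\ref{THcc}.

We prove Proposition~\ref{PRhole} by induction on $\dim E$. By
Proposition~\ref{PRproduct} we may assume that $\Phi$ is irreducible. If
$\Lambda=Q$, then $\Omega=\{0\}$ and there is nothing to prove. This covers
dimension zero and the types $E_{8}$, $F_{4}$, $G_{2}$, in which every weight
belongs to $Q$. The remaining cosets are listed in \cite{Bou02}, and we treat
them in turn.

\subsection{Classical types}

In the usual coordinates, a root subspace of type $A$, $B$, $C$ or $D$ is
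spanned by roots of $B_{n}$. Every such subspace has the form
\begin{equation} \label{blocks}
U=\Big\{x\in\RR^{n}:\ \sum_{i\in K_{b}}\epsilon_{i}x_{i}=0\quad(b=1,\dots,r)\Big\},
\end{equation}
where $\epsilon_{i}=\pm1$ and $K_{1},\dots,K_{r}$ are disjoint non-empty
subsets of $S$. We call $J:=S-\bigcup_{b}K_{b}$ the {\bf free set} of $U$. In
particular, a hyperplane spanned by roots has a normal vector in
$\{0,\pm1\}^{n}$. The following fact is well known.

\begin{proposition} \label{PRbox}
If $P$ is a $B_{n}$-polyhedron for $\ZZ^{n}$ and $T$ is an integral box, then
all vertices of $P\cap T$ are integral.
\end{proposition}
\begin{proof}
A vertex of $P\cap T$ is also a vertex of $T\cap\aff F$, where $F$ is the
smallest face of $P$ containing it. By \eqref{blocks}, $\aff F$ is defined by
equations with disjoint supports, coefficients $\pm1$ and integral right-hand
sides. Hence $T\cap\aff F$ has integral vertices.
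\end{proof}

\paragraph{Types $A_{n-1}$ and $B_{n}$.}
Here $\Lambda=E\cap(\ZZ^{n}-\tau\one)$. In type $A_{n-1}$ we have
$E=\{x:\widetilde x(S)=0\}$ and $\tau=k/n$ with $0<k<n$. In type $B_{n}$ we
have $E=\RR^{n}$ and $\tau=1/2$. In both cases $\Omega$ consists of the
vertices of the cube $[0,1]^{n}-\tau\one$ that lie in $E$. This cube contains
$0$, and Proposition~\ref{PRbox} applied to $P+\tau\one$ proves the claim.

\paragraph{Type $C_{n}$ and the vector coset of $D_{n}$.}
Here $\Lambda$ consists of the integral vectors with odd sum, and
$\Omega=\{\pm\chi_{i}\}$. Each facet inequality of $P$ has a normal in
$\{0,\pm1\}^{n}$ and an integral right-hand side. The right-hand side is
positive, as $0$ is an interior point. Therefore $\Omega\subseteq P$.

\paragraph{The two spin cosets of $D_{n}$.}
Here $\Lambda$ consists of the vectors $x\in\ZZ^{n}-\one/2$ for which the sum
of the components of $x+\one/2$ has a prescribed parity. Put
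$T:=[-1/2,1/2]^{n}$, so that $\Omega=\Lambda\cap T$. It suffices to find, for
each $a\in\RR^{n}$, a point $z\in P\cap\Omega$ with $\ip{a}{z}\ge0$.

Let $y$ be a vertex of $P\cap T$ maximizing $\ip{a}{\cdot}$. Then
$\ip{a}{y}\ge0$, and $y\in\{\pm1/2\}^{n}$ by Proposition~\ref{PRbox}. We are
done if $y\in\Lambda$, so suppose not. Let $y+U$ be the affine hull of the
smallest face of $P$ containing $y$. It meets $\Lambda$, so $U$ contains an
integral vector with odd sum. By \eqref{blocks}, the free set $J$ is
non-empty. Since $U$ is spanned by vectors $\pm\chi_{i}\pm\chi_{j}$, and such a
vector of $U$ with $i\in J$ also has $j\in J$, we get $|J|\ge2$.

Define $y'\in U\cap T$ to be zero outside $J$, with $y'_{i}=\pm1/2$ and
$a_{i}y'_{i}\ge0$ for $i\in J$. Both $y'$ and $-y$ are feasible directions of
$P$ at $y$. Hence $y'-y$ is a feasible direction of $P\cap T$ at $y$, and
\[
\ip{a}{y}\ge\ip{a}{y'}=\frac12\sum_{i\in J}|a_{i}|\ge\min_{i\in J}|a_{i}|.
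\]
Obtain $z$ from $y$ by reversing the sign of a component $i\in J$ attaining
this minimum. Then $z\in\Omega$ and $\ip{a}{z}\ge0$. To see that $z\in P$,
write the facet inequalities with normals in $\{0,\pm1\}^{n}$. Those tight at
$y$ do not involve $x_{i}$, because $\chi_{i}\in U$. The others have a positive
integral slack at $y$, and so they hold at $z=y\pm\chi_{i}$.

\subsection{Types $E_{6}$ and $E_{7}$}

Normalize the roots to have squared length 2. Put $R:=P\cap\Omega$ and suppose,
indirectly, that $0\notin\conv R$. Choose $a\in E$ with
\begin{equation} \label{separate}
\ip{a}{z}<0\qquad(z\in R),
\end{equation}
and let $\omega$ maximize $\ip{a}{\cdot}$ over $\Omega$. The average of
$\Omega$ is $0$, so $\ip{a}{\omega}\ge0$ and $\omega\notin P$.

The segment from $0$ to $\omega$ leaves $P$ at a point $\tau\omega$ with
$0<\tau<1$. Let $G$ be a proper face containing this point, and let $m\ne0$ be
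the minimum norm point of $G$. Since $\ip{m}{\tau\omega}\ge\|m\|^{2}$, we have
\begin{equation} \label{beyond}
\ip{m}{\omega}>\|m\|^{2}>0.
\end{equation}
Let $F$ be the smallest face containing $m$, with $\aff F=m+U$.
Theorem~\ref{THleast}(1) for $G$ gives $m\preceq\tau\omega\preceq\omega$. By
Proposition~\ref{PRkr}, the shortest lattice points of $\aff F$ have norm at
most $\|\omega\|$, and so belong to $\Omega$. As $\dim F<\dim E$, the induction
hypothesis gives \eqref{facecc}. Thus there are a set $Z\subseteq R\cap F$ and
positive numbers $p_{z}$ with sum 1 such that
\begin{equation} \label{lottery}
m=\sum_{z\in Z}p_{z}z,\qquad\ip{z}{m}=\|m\|^{2}\quad(z\in Z).
\end{equation}
In particular, $\ip{a}{m}<0$. We derive a contradiction in each type.

\paragraph{Type $E_{7}$.}
The set $\Omega=-\Omega$ consists of 56 vectors of squared length $3/2$. Two of
them that are neither equal nor opposite have inner product $\pm1/2$. If it is
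$1/2$, their difference is a root. By \eqref{separate}, $R$ contains no
opposite pair.

Let $Z':=\{z\in Z:\ip{z}{\omega}=1/2\}$ and $q:=\sum_{z\in Z'}p_{z}$. As
$\omega\notin Z$,
\[
\ip{m}{\omega}\le q/2-(1-q)/2.
\]
In particular $Z'\neq\emptyset$. Suppose that $z,z'\in Z'$ have inner product
$-1/2$. The root $\alpha:=z-\omega$ satisfies $\ip{z'}{\alpha}=-1$, so
$\mu:=z'+\alpha=s_{\alpha}z'$ belongs to $\Omega$. Since $-\mu\in\Omega$, the
choice of $\omega$ gives
\[
\ip{a}{z+z'}=\ip{a}{\omega}-\ip{a}{-\mu}\ge0,
\]
contrary to \eqref{separate}. Hence all inner products within $Z'$ are at
least $1/2$. For $z\in Z'$, \eqref{lottery} now yields
\[
\|m\|^{2}=\ip{z}{m}\ge q/2-(1-q)/2\ge\ip{m}{\omega},
\]
which contradicts \eqref{beyond}.

\paragraph{Type $E_{6}$.}
The two non-trivial cosets are negatives of each other, so it suffices to treat
one. We use the standard model adapted to the subsystem $A_{1}+A_{5}$. Take
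vectors $f_{1},\dots,f_{6}$ with sum zero and
$\ip{f_{i}}{f_{j}}=\delta_{ij}-1/6$, and a vector $\sigma$ orthogonal to them
with $\|\sigma\|^{2}=1/2$. With distinct indices, the roots are $\pm2\sigma$,
$f_{i}-f_{j}$ and $\pm\sigma+f_{i}+f_{j}+f_{k}$, while
\[
\Omega=\{\pm\sigma+f_{i}\}\cup\{-f_{i}-f_{j}\}.
\]
These 27 vectors have squared length $4/3$, and distinct ones have inner
product $1/3$ or $-2/3$. By \eqref{beyond} and \eqref{lottery},
$0<\|m\|^{2}<\ip{m}{\omega}\le1/3$. Therefore
\begin{equation} \label{radius}
1<\|z-m\|^{2}<4/3\qquad(z\in Z).
\end{equation}

The irreducible components of the proper parabolic subsystem $\Phi_{U}$ have
types $A_{1},\dots,A_{5},D_{4}$ or $D_{5}$. On each component, $z-m$ projects
to a shortest vector of a coset of the root lattice, and this coset does not
depend on $z\in Z$. Let $\Psi$ be the union of the components on which the coset
is non-trivial. Then $m$ is the orthogonal projection of $z$ onto $\Psi^{\perp}$.
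The squared length of a shortest vector of a non-trivial coset is
$i(k+1-i)/(k+1)$ with $1\le i\le k$ in type $A_{k}$, and is $1$ or $k/4$ in type
$D_{k}$. The values below $4/3$ are
\[
1/2,\quad 2/3,\quad 3/4,\quad 4/5,\quad 5/6,\quad 1,\quad 6/5,\quad 5/4.
\]
The only sums allowed by \eqref{radius} are $5/4$ from type $D_{5}$, $6/5$ from
type $A_{4}$, and $1/2+k/(k+1)$ from type $A_{1}+A_{k}$ with $k=2,3,4$. In
$E_{6}$, parabolic subsystems of the same type are conjugate under $W$
\cite[Appendix~A]{GP00}. Applying an element of $W$ to all our data, we may
therefore take $\Psi$ in the positions used below.

\smallskip
{\it Case 1: $\Psi$ has type $D_{5}$.} Then $\Psi$ is the set of roots orthogonal
to some $\mu\in\Omega$. The projections of the members of $\Omega$ onto $\RR\mu$
are $\mu$, $\mu/4$ and $-\mu/2$. Since $\|m\|^{2}=4/3-5/4=1/12$, we have
$m=\mu/4$. Now \eqref{beyond} gives $\ip{\mu}{\omega}>1/3$, so $\omega=\mu=4m$.
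This contradicts $\ip{a}{m}<0\le\ip{a}{\omega}$.

\smallskip
{\it Case 2: $\Psi=\{f_{i}-f_{j}:i,j\le5,\ i\ne j\}$.} The condition
$\|z-m\|^{2}=6/5$ forces $z=-f_{i}-f_{j}$ with $i,j\le5$. Hence $m=(2/5)f_{6}$
and $\|m\|^{2}=2/15$. The only members of $\Omega$ satisfying \eqref{beyond} are
$\pm\sigma+f_{6}$. Since $\ip{a}{f_{6}}<0$, some $i$ has $\ip{a}{f_{i}}>0$.
Replacing $f_{6}$ by $f_{i}$ in $\omega$ increases $\ip{a}{\omega}$, a
contradiction.

\smallskip
{\it Case 3: $\Psi=\{\pm2\sigma\}\cup\{f_{i}-f_{j}:i,j\in I,\ i\ne j\}$ with
$3\le|I|\le5$.} Every $z\in Z$ has the form $\pm\sigma+f_{i}$ with $i\in I$, and
$m=\sum_{i\in I}f_{i}/|I|$. The vectors $f_{i}$ $(i\in I)$ are affinely
independent. Hence \eqref{lottery} shows that both signs, and all $i\in I$, occur
in $Z$. By Proposition~\ref{PRproduct}, $F-m$ is a product over the components of
$\Phi_{U}$. Consequently $F$ contains all the points $\pm\sigma+f_{i}$ with
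$i\in I$. By \eqref{separate},
\[
\ip{a}{f_{i}}<0\qquad(i\in I).
\]
We have $\ip{m}{f_{i}}=\|m\|^{2}=1/|I|-1/6$ for $i\in I$, and
$\ip{m}{f_{i}}=-1/6$ otherwise. Thus \eqref{beyond} forces
$\omega=-f_{j}-f_{k}$, where at least one of $j,k$ is outside $I$, and both are
outside $I$ if $|I|=3$. In each case $|I\cup\{j,k\}|\ge5$.

Pick $i\in I-\{j,k\}$. By the maximality of $\omega$, both $\ip{a}{f_{j}}$ and
$\ip{a}{f_{k}}$ are at most $\ip{a}{f_{i}}$, and so they are negative. We can
therefore choose five indices, including $j$ and $k$, for which these inner
products are negative. For the sixth index $h$, the relation $\sum_{i}f_{i}=0$
gives
\[
\ip{a}{f_{h}}>-\ip{a}{f_{j}+f_{k}}=\ip{a}{\omega}.
\]
One of $\pm\sigma+f_{h}$ then contradicts the maximality of $\omega$.

\smallskip
This completes the proof of Proposition~\ref{PRhole} and of
Theorem~\ref{THcc}.
\qed

\section{Characterizations by the convex combination property}
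\label{SCchar}

\subsection{Root systems}

Both characterizations use the following restriction on edges. Let
$L\subseteq\Gamma$ be as in Theorem~\ref{THconverse}.

\begin{proposition} \label{PRedge}
Suppose that a finite set $X\subseteq L$ has the convex combination property at
every target in $\Gamma$. Let $v$ be an end of an edge of $\conv X$, and let
$v+d$ be the next point of $X$ on this edge. Then $\ip{c}{d^{\vee}}\in\ZZ$ for
all $c\in\Gamma$.
\end{proposition}
\begin{proof}
Let $N\subseteq d^{\perp}$ be the outer normal cone of the edge. The cone
$C:=N+\RR d$ is full-dimensional. First let $c\in\Gamma\cap C$. Adding $d$ to $c$
changes $\ip{c}{d^{\vee}}$ by 2, so we may assume that $c=u+\tau d$ with $u\in N$
and $0\le\tau<1$. The point of $\conv X$ nearest to the target $v+c$ is
$v+\tau d$. Any convex combination representing it uses only points of the edge.
If $\tau>0$, it uses points on both sides of $v+\tau d$. Hence $v$ and $v+d$ are
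both nearest to $v+c$ in $X$, which gives $\tau=1/2$. In either case
$\ip{c}{d^{\vee}}=2\tau\in\ZZ$.

For arbitrary $c\in\Gamma$, choose $l\in L$ so far inside $C$ that both $l$ and
$c+l$ belong to $C$, and subtract.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THconverse}]
Put $\Phi:=\Phi(L,\Gamma)$. For $\alpha\in\Phi$, the reflection $s_{\alpha}$
preserves $L$ and $\Gamma$, and hence $\Phi$. The group of orthogonal maps
preserving $L$ is finite, and a reflection determines its primitive vector up to
sign. Thus $\Phi$ is finite and reduced. The integrality axiom holds because
$\Phi\subseteq\Gamma$.

For $X=P\cap L$, the vector $d$ in Proposition~\ref{PRedge} is primitive. Hence
(A) implies (B). Suppose that (B) holds. Under either of the two hypotheses on
$L$, we then have $L=Q$. Each $c\in\Gamma$ is a weight, and $P-c$ is a
$\Phi$-polyhedron for $\Lambda=L-c$. Theorem~\ref{THcc} gives (A).
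\end{proof}

\begin{proof}[Proof of Corollary~\ref{COstandard}]
For a non-zero $d\in\ZZ^{n}$, the condition $d^{\vee}\in\ZZ^{n}$ implies
$\|d\|^{2}\le2|d_{i}|$ whenever $d_{i}\ne0$. It therefore holds exactly for
\begin{equation} \label{shortd}
d=\pm\chi_{i},\qquad d=\pm2\chi_{i},\qquad d=\pm\chi_{i}\pm\chi_{j}\quad(i\ne j).
\end{equation}
Thus $\Phi(\ZZ^{n},\ZZ^{n})=B_{n}$, which generates $\ZZ^{n}$. The roots of $B_{n}$
with component sum zero form $A_{n-1}$.
\end{proof}

\begin{remark} \rm
Theorem~\ref{THconverse} also applies to the weighted square-sum
$\sum_{i}w_{i}x_{i}^{2}$ with $w>0$, considered in \cite[Section~2.9]{FMrel}. For
the corresponding inner product, $\Phi(\ZZ^{n},\ZZ^{n})$ contains all unit
vectors. It contains $\chi_{i}-\chi_{j}$ exactly when $2w_{i}/(w_{i}+w_{j})$ is an
integer, that is, when $w_{i}=w_{j}$. Hence a finite M-convex set has the weighted
convex combination property at all integral targets if and only if $w_{i}=w_{j}$
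whenever its convex hull has an edge parallel to $\chi_{i}-\chi_{j}$.
\finbox
\end{remark}

\subsection{Jump systems}

Integral translations, sign changes of coordinates, and non-empty intersections
with integral boxes preserve the two-step axiom. We use three known results about
a finite jump system $X$.
\begin{enumerate}
\item[(J1)] $\conv X$ is an integral bisubmodular polytope \cite{BC95}. Thus it is
a $B_{n}$-polyhedron for $\ZZ^{n}$.
\item[(J2)] A point $x\in X$ minimizes a separable convex function over $X$ if no
$y\in X$ with $\|y-x\|_{1}\le2$ has a smaller value \cite{AFN95}; see also
\cite{ST07}.
\item[(J3)] If the component sum is constant on $X$, then $X$ is M-convex, and so
$X=\ZZ^{n}\cap\conv X$ \cite[Chapter~4]{Mur03}.
\end{enumerate}

The next fact is known from the work of Lov\'asz \cite{Lov97}. We supply a proof.

\begin{proposition} \label{PRjumpface}
If $X$ is a finite jump system and $F$ is a face of $\conv X$, then $Y:=X\cap F$
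is a jump system.
\end{proposition}
\begin{proof}
By induction we may assume that $F$ is a facet. By (J1) and \eqref{blocks}, after
sign changes, $Y$ is the set of maximizers of $\widetilde x(K)$ over $X$ for some
$K\subseteq S$. The two-step axiom gives:
\begin{quote}
$(*)$ If $x,y\in Y$, $k\in K$ and $x_{k}<y_{k}$, then $x+\chi_{k}-\chi_{j}\in Y$ for
some $j\in K$ with $x_{j}>y_{j}$.
\end{quote}
Let $x,y\in Y$ and let $s$ be a step from $x$ toward $y$. By $(*)$ we may assume
that $s\ne\chi_{k}$ for all $k\in K$. Choose $y'\in Y$ in the box spanned by $x$
and $y$, with $s$ still a step from $x$ toward $y'$, so that $\|x-y'\|_{1}$ is
smallest. For any $k\in K$ with $y'_{k}<x_{k}$, property $(*)$ moves $y'$ closer to
$x$. The choice of $y'$ then forces $s=-\chi_{k}$ and $y'_{k}=x_{k}-1$.

Two possibilities remain. If $y'=x$ on $K$, the two-step axiom for $x,y',s$ yields
a point of $Y$. Otherwise $s=-\chi_{k}$, and $y'-x$ agrees on $K$ with
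$\chi_{j}-\chi_{k}$ for some $j\in K$. Then $(*)$, applied to $x,y'$ and the index
$j$, gives $x+s+\chi_{j}\in Y$.
\end{proof}

The counterpart of Proposition~\ref{PRhole} for jump systems is as follows. The
approach through the signs occurring among the $\ell_{1}$-nearest points goes back
to Lov\'asz's study of the membership problem \cite{Lov97}.

\begin{proposition} \label{PRjumphole}
Let $X$ be a finite jump system with $0\in\conv X$. Then $X$ has a shortest element
$u\in\{0,\pm1\}^{n}$ with $-u\in X$.
\end{proposition}
\begin{proof}
Let $R$ be the set of minimizers of $\|x\|_{1}$ over $X$. Suppose that $x\in R$,
$y\in X$, and a step $s$ from $x$ toward $y$ lowers the $\ell_{1}$-norm. Then
$x+s\notin X$. Hence
\begin{equation} \label{exch}
x+s+t\in R\quad\mbox{for a step $t$ from $x+s$ toward $y$ raising the $\ell_{1}$-norm.}
\end{equation}

Let $D$ be the set of coordinates taking both a positive and a negative value on
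$R$. We claim that, for $i\in D$ and $x\in R$, we have $|x_{i}|\le1$, and reversing
the sign of $x_{i}$ gives a member of $R$. By symmetry assume $x_{i}>0$. Choose
$y\in R$ with $y_{i}<0$ minimizing $\|x-y\|_{1}$. No step from $y$ toward $x$ can
lower the $\ell_{1}$-norm and leave the $i$-th component negative. Indeed, the second
step in \eqref{exch} would also leave it negative, producing a closer point. It
follows that $y_{i}=-1$, and that $y_{j}$ lies between $0$ and $x_{j}$ for $j\ne i$.
Since $\|x\|_{1}=\|y\|_{1}$, we obtain $x_{i}=1$ and $y=x-2\chi_{i}$, as claimed.

After sign changes, all members of $R$ are non-negative on $S-D$. Let $\nu\ge0$ be
the minimum of $\widetilde x(S-D)$ over $R$, and let $R'$ be the set of minimizers.
If $\nu=0$, every $u\in R'$ is supported on $D$. By the claim, $u\in\{0,\pm1\}^{n}$
and $-u\in X$. Moreover, $\|y\|^{2}\ge\|y\|_{1}\ge\|u\|_{1}=\|u\|^{2}$ for all
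$y\in X$, and we are done.

Suppose that $\nu>0$. Let $I$ be the non-empty set of those $i\in S-D$ for which
some $x\in R'$ has $x_{i}>0$. By \eqref{exch} and the minimality of $\nu$, we have:
\begin{quote}
$(**)$ If $x\in R'$, $y\in X$, $j\in I$ and $x_{j}>\max(y_{j},0)$, then
$x-\chi_{j}+\chi_{k}\in R'$ for some $k\in I$ with $y_{k}>x_{k}$.
\end{quote}
As $0\in\conv X$, some $y\in X$ has $\widetilde y(I)\le0$. Among these, choose one
minimizing $\rho(y):=\sum_{j\in I}\max(y_{j},0)$. By $(**)$, $y$ does not vanish on
all of $I$. Hence $y_{i}<0$ for some $i\in I$. Choose $x\in R'$ with $x_{i}>0$
minimizing $\|x-y\|_{1}$. Then $(**)$ shows that
\begin{equation} \label{below}
x_{j}\le\max(y_{j},0)\qquad(j\in I-\{i\}).
\end{equation}
Applying $(**)$ with $j=i$, we find $k\in I$ with $y_{k}>x_{k}\ge0$.

Now use the two-step axiom for the step $-\chi_{k}$ from $y$ toward $x$. It gives
$y'\in X$ with $y'=y-\chi_{k}$ or $y'=y-\chi_{k}+t$. In either case
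$\widetilde{y'}(I)\le0$. If $t$ raises a component $j\in I$, then $y_{j}<x_{j}$, and
so $y_{j}<0$ by \eqref{below} or because $j=i$. Hence $\rho(y')<\rho(y)$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THjump}]
(A) $\Rightarrow$ (B): It suffices to prove the convex combination property of a
finite jump system $X$ at the target $0$. Let $m$ be the minimum norm point of
$\conv X$, let $F$ be the smallest face containing it, and write $\aff F=m+U$. By
(J1), $U$ has the form \eqref{blocks}, with free set $J$. Since $m\in U^{\perp}$, the
vector $m$ vanishes on $J$.

By Proposition~\ref{PRjumpface}, $Y:=X\cap F$ is a jump system. A step in a block
$K_{b}$ violates the equation of that block, so the second step must lie in $K_{b}$
as well. Repeating such pairs of steps, we can replace the $K_{b}$-part of one member
of $Y$ by that of another. Therefore
\[
Y=Y_{J}\times Y_{1}\times\cdots\times Y_{r},
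\]
and each factor is a jump system. We have $0\in\conv Y_{J}$. Let $u$ be given by
Proposition~\ref{PRjumphole} for $Y_{J}$; this factor is omitted if $J=\emptyset$.
After sign changes, (J3) applies to each $Y_{b}$. By Proposition~\ref{PRbox} for the
box between $\lfloor m\rfloor$ and $\lceil m\rceil$ on each block, $m$ is a convex
combination of points $x\in Y$ satisfying
\begin{equation} \label{jumppoint}
x|_{J}=\pm u,\qquad|x_{i}-m_{i}|<1\quad(i\notin J).
\end{equation}

We show that each such $x$ is shortest in $X$. By (J2), it suffices to consider
$x+d\in X$ with $d$ as in \eqref{shortd}. Since $\ip{m}{x}=\|m\|^{2}$, we have
$\ip{m}{d}\ge0$. There are four cases.
\begin{itemize}
\item If $d$ is supported on $J$, then $x+d\in Y$, and $\|x+d\|\ge\|x\|$ by the choice
of $u$.
\item If $d=t$ or $d=2t$ for a signed unit vector $t$ supported outside $J$, then
$\ip{x}{t}>\ip{m}{t}-1\ge-1$. By integrality $\ip{x}{t}\ge0$, and the norm increases.
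\item Let $d=s+t$ with signed unit vectors $s$ supported in $J$ and $t$ supported
outside $J$. Again $\ip{x}{t}\ge0$, while $\ip{x}{s}\ge-1$. Hence
$\|x+d\|^{2}-\|x\|^{2}=2\ip{x}{d}+2\ge0$.
\item If $d$ has two non-zero components outside $J$, then \eqref{jumppoint} gives
$\ip{x}{d}>\ip{m}{d}-2\ge-2$. Hence $2\ip{x}{d}+2\ge0$ as well.
\end{itemize}

(B) $\Rightarrow$ (A): Let $x,y\in X$, let $s=\pm\chi_{i}$ be a step from $x$ toward
$y$, and let $T$ be the box spanned by $x$ and $y$. The point $x$ is a vertex of $T$,
and hence of $\conv(X\cap T)$. So $y-x$ is a non-negative combination of the vectors
$d$ leading from $x$ to the next point of $X\cap T$ along the edges of this polytope.
One of these vectors has $d_{i}\ne0$. By Proposition~\ref{PRedge}, it is of the form
\eqref{shortd}. Since $x+d\in T$, either $d=s$, or $d=s+t$ for a step $t$ from $x+s$
toward $y$. This is the two-step axiom.
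\end{proof}

\end{document}
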